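\documentclass[conference]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem*{remark*}{Remark}

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\J}{\mathbb{J}}
\newcommand{\iu}{\mathrm{i}}

\title{A Short Convergence Proof for Feedback Optimisation
with a Partially Measured State}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feedback optimisation closes a gradient flow around a plant in order to bring it to an optimal steady state. A theorem of Terpin, Fricker, Perez, Hudoba de Badyn and D\"orfler asserts convergence at low gain when only the measured part of the state is exponentially stable. We prove it by multiplying two integral inequalities. The argument needs no composite Lyapunov function, matrix criterion or invariance principle, and it makes no stability assumption on the unmeasured state. The printed statement requires two corrections, one to the gain bound and one to the compactness hypothesis, and we show by counterexamples that neither can be avoided. The gain threshold that we prove is the best possible. We also recover the application to a swarm of unicycles, with an explicit gain.
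\end{abstract}

\section{Introduction}
In \emph{feedback optimisation}, an optimisation algorithm is driven by measurements of a running plant and acts as its controller. Terpin et al.~\cite{Terpin} use this technique to gather a swarm of robots in formation around a target. Their main result, \cite[Theorem III.1]{Terpin}, states that for small gain the loop converges to the critical points of a possibly non-convex cost, even if only the measured part of the state is exponentially stable. The purpose of this paper is to give a short and elementary proof.

The field is surveyed in \cite{Survey}. The closest earlier work is that of Hauswirth et al.~\cite[Theorem III.2]{Hauswirth}, which extends \cite{Menta} to non-linear plants whose whole state is exponentially stable. Its proof is the simplest we know for non-convex costs, and \cite{Terpin} adapts it. One forms a weighted sum of the cost and a Lyapunov function of the plant, and selects the weight by a definiteness criterion for a $2\times2$ matrix. A separate lemma shows that the sum has compact sublevel sets, and LaSalle's invariance principle then gives convergence. Later analyses obtain rates under stronger hypotheses, namely strong convexity \cite{Cothren}, a dominance condition that forces a unique optimum \cite{Bianchi}, or contraction-type conditions in discrete time \cite{Operator}. Non-convex aggregative problems are treated in \cite{Aggregative}, and \cite{JiangLiu} reviews designs based on input-to-state stability and small gain.

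Our starting point, the two differential inequalities \eqref{eq:diff}, comes from \cite{Hauswirth,Terpin} and is rederived below. That the gain bound can be read as a small-gain condition is observed in \cite[Remark 4]{Hauswirth}, although the proof there does not use this. We turn the observation into a proof by working with $L^2$ norms, in the tradition of Zames \cite{Zames} and Willems \cite{Willems}. The passage from integrability to convergence is a direct version of the reasoning behind Barb\u{a}lat's lemma; see \cite{Teel,Farkas}. None of these results is invoked in the proof.

The paper makes three contributions. The first is the proof itself, which also dispenses with two hypotheses of \cite{Terpin}: Lipschitz continuity of the steady-state map and stability of the unmeasured state. The second is the exact range of validity of the theorem. As printed it is false, and we prove it with the two corrections explained in Section~\ref{sec:relation}. The third is a direct treatment of the swarm by means of an explicit Lyapunov function.

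Section~\ref{sec:problem} describes the closed loop, and Section~\ref{sec:analysis} contains the theorem, its proof and the application. The counterexamples are in Section~\ref{sec:examples}. The Appendix deals with the single borderline value of the gain and is not needed elsewhere.

\subsection{Notation}
We write $\norm{\cdot}$ for the Euclidean norm, $\nabla$ for the gradient and $\J h$ for the Jacobian of $h$. A solution is \emph{complete} if it is defined on $[0,\infty)$. A curve converges to a set if its distance from the set tends to zero. For a bounded curve, this holds as soon as all its limit points as $t\to\infty$ lie in the set.

\section{Problem Statement}\label{sec:problem}
A plant with state $x\in\R^n$, input $u\in\R^p$ and measured output $r\in\R^m$ is connected to a gradient controller with gain $\epsilon>0$:
\begin{subequations}\label{eq:loop}
\begin{align}
\dot x&=f(x,u),\qquad r=g(x),\label{eq:plant}\\
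\dot u&=-\epsilon\,\J h(u)^T\nabla\Phi(r).\label{eq:controller}
\end{align}
\end{subequations}
Here $h$ is the steady-state input-output map and $\Phi$ is a differentiable cost. The \emph{reduced cost} and its gradient are
\[
\tilde\Phi(u)=\Phi(h(u)),\qquad
\nabla\tilde\Phi(u)=\J h(u)^T\nabla\Phi(h(u)).
\]
As is implicit in \cite{Terpin}, we take $g$ to be differentiable and $f$ and $\J h$ to be continuous.

The motivating example in \cite{Terpin} is a swarm of $N$ unicycles. Agent $i$ has position $r_i\in\R^2$, heading $n_i=[\cos\theta_i,\sin\theta_i]^T$ and reference $u_i\in\R^2$. Put $z_i=u_i-r_i$ and $\xi_i=\norm{z_i}$, and let $\phi_i$ be the angle from $n_i$ to $z_i$. With low-level gains $k_i>0$, the agents obey
\begin{equation}\label{eq:unicycle}
\dot r_i=k_i\xi_i\cos(\phi_i)\,n_i,\qquad
\dot\theta_i=k_i(1+\cos\phi_i)\sin\phi_i,
\end{equation}
and $h(u)=u$. Where $\xi_i=0$ the angle $\phi_i$ is undefined, and we allow any $|\dot\theta_i|\le 2k_i$. Solutions of \eqref{eq:unicycle} are accordingly understood to be locally absolutely continuous. The cost is
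\begin{equation}\label{eq:cost}
\Phi(r)=\frac{\gamma_1}{2}\norm{\boldsymbol B^Tr-d}^2
+\frac{\gamma_2}{2}\norm{r-\vec\tau}^2,
\end{equation}
with $\gamma_1,\gamma_2>0$. In this formula $\boldsymbol B=B\otimes I_2$, where $B$ is the incidence matrix of the connected formation graph, $d$ stacks the desired displacements, and $\vec\tau$ stacks $N$ copies of the target location. The desired configuration $r^*=\vec\tau+\delta$ satisfies $\boldsymbol B^Tr^*=d$. The eigenvalues of the Laplacian $BB^T$ are $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$.

\section{Closed Loop Analysis}\label{sec:analysis}
We prove convergence of \eqref{eq:loop} in Section~\ref{sec:asymptotic}, compare the result with the printed statement in Section~\ref{sec:relation}, and return to the swarm in Section~\ref{sec:swarm}.

\subsection{Asymptotic behaviour}\label{sec:asymptotic}
The hypotheses are \cite[Assumptions III.1--III.3]{Terpin}, weakened in two ways. The function $W$ may depend on all of $x$ rather than on $r$ alone, and $h$ need not be Lipschitz.

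\begin{assumption}\label{as:plant}
There are a differentiable function $W(x,u)$ and constants $\alpha,\beta,\gamma,\mu>0$ such that, for all $x$ and $u$ and with $r=g(x)$,
\begin{gather*}
\alpha\norm{r-h(u)}^2\le W(x,u)\le\beta\norm{r-h(u)}^2,\\
\nabla_xW(x,u)^Tf(x,u)\le-\gamma\norm{r-h(u)}^2,\\
\norm{\nabla_uW(x,u)}\le\mu\norm{r-h(u)}.
\end{gather*}
\end{assumption}

\begin{assumption}\label{as:cost}
For some $l>0$ and all $r$, $r'$ and $u$,
\[
\norm{\J h(u)^T[\nabla\Phi(r')-\nabla\Phi(r)]}\le l\norm{r'-r}.
\]
\end{assumption}

\begin{assumption}\label{as:rank}
The matrix $\J h(u)^T$ is injective for every $u$.
\end{assumption}

The last two assumptions, applied at any one value of $u$, show that $\nabla\Phi$ is continuous. Hence so is $\nabla\tilde\Phi$.

\begin{theorem}[Asymptotic convergence]\label{thm:main}
Let Assumptions~\ref{as:plant}--\ref{as:rank} hold, let $\tilde\Phi$ have compact sublevel sets, and let $\epsilon<\gamma/(\mu l)$. Then $r$ and $u$ are bounded along every solution of \eqref{eq:loop}. Along every complete solution, $r-h(u)\to0$ and $r$ converges to the set of critical points of $\Phi$.
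\end{theorem}

\begin{proof}
Along a solution, put
\[
a=\norm{\dot u},\qquad b=\norm{r-h(u)},\qquad
V=\tilde\Phi(u)-\inf\tilde\Phi.
\]
By \eqref{eq:controller} and Assumption~\ref{as:cost},
\begin{equation}\label{eq:grad}
\norm{\nabla\tilde\Phi(u)+\dot u/\epsilon}\le lb.
\end{equation}
The chain rule, together with \eqref{eq:grad} and Assumption~\ref{as:plant}, gives
\begin{equation}\label{eq:diff}
\dot V+a^2/\epsilon\le l\,ab,\qquad
\dot W+\gamma b^2\le\mu\,ab.
\end{equation}

\emph{Boundedness.} Integrating, with $S(t)=\int_0^tab$, we get
\begin{equation}\label{eq:int}
\begin{aligned}
V(t)+\frac1\epsilon\int_0^ta^2&\le V(0)+lS(t),\\
W(t)+\gamma\int_0^tb^2&\le W(0)+\mu S(t).
\end{aligned}
\end{equation}
Drop $V(t),W(t)\ge0$ and multiply the two lines. By the Cauchy--Schwarz inequality,
\[
\frac\gamma\epsilon\,S^2\le\bigl(V(0)+lS\bigr)\bigl(W(0)+\mu S\bigr).
\]
Since $\gamma/\epsilon>\mu l$, this bounds $S$, and hence all four terms on the left of \eqref{eq:int}. The bound on $V$ confines $u$ to a compact set, and the bound on $W\ge\alpha b^2$ then confines $r$.

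\emph{Convergence.} Let the solution be complete. The integrals in \eqref{eq:int} are bounded, so
\[
\eta(t)=\Bigl(\int_{t-1}^t(a^2+b^2)\Bigr)^{1/2}\to0 .
\]
Let $s=s(t)$ minimise $a^2+b^2$ on $[t-1,t]$. Then $a(s)$, $b(s)$ and $\norm{u(t)-u(s)}\le\int_{t-1}^ta$ are all at most $\eta$. Thus \eqref{eq:diff} and \eqref{eq:grad} yield
\begin{gather*}
\alpha b(t)^2\le W(t)\le W(s)+\mu\int_s^tab\le(\beta+\mu)\eta^2,\\
\norm{\nabla\tilde\Phi(u(s))}\le(l+1/\epsilon)\eta.
\end{gather*}
Every limit point $(\bar r,\bar u)$ of the bounded curve $(r(t),u(t))$ therefore satisfies $\bar r=h(\bar u)$ and $0=\nabla\tilde\Phi(\bar u)=\J h(\bar u)^T\nabla\Phi(\bar r)$. By Assumption~\ref{as:rank}, $\nabla\Phi(\bar r)=0$.
\end{proof}

\begin{remark*}
In \cite{Terpin} the state is $x=(r,w)$, and the unmeasured part $w$ is taken to stay bounded \cite[Appendix C]{Terpin}. In that setting the first claim of Theorem~\ref{thm:main} makes every maximal solution complete, so the second claim applies to all of them. The invariance principle requires the bound on $w$. The proof above does not, and applies equally to complete solutions along which $w$ diverges.
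\end{remark*}

\subsection{Relation to the printed statement}\label{sec:relation}
Theorem~\ref{thm:main} corrects \cite[Theorem III.1]{Terpin} in two places.

\emph{Compactness.} The printed statement asks for compact sublevel sets of $\Phi$. Its proof uses those of $\tilde\Phi$, when it applies \cite[Lemma III.1]{Terpin}, and the condition on $\tilde\Phi$ is also the hypothesis of \cite[Theorem III.2]{Hauswirth}. The two conditions coincide for the swarm, where $h(u)=u$. In general the printed one is insufficient (Section~\ref{sec:ex2}). It does ensure that $\inf\tilde\Phi$ is finite, so under it our proof still gives convergence of every complete solution with bounded input.

\emph{Gain.} The printed bound is $\epsilon<\sqrt{\gamma/(\mu l)}$. The square root arises because the top-left entry of the matrix $\Lambda$ in \cite[(8)]{Terpin} lacks a factor $\epsilon$. Restoring this factor gives $\epsilon<\gamma/(\mu l)$, as in \cite[Corollary III.3]{Hauswirth}. If $\gamma\ge\mu l$, Theorem~\ref{thm:main} covers the whole printed range. If $\gamma<\mu l$, the printed range contains gains above $\gamma/(\mu l)$, and each of them admits a counterexample (Section~\ref{sec:ex1}). This leaves one value of the gain, which the corrected argument of \cite{Terpin} does not reach either.

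\begin{proposition}[Borderline gain]\label{prop:border}
If $\epsilon=\gamma/(\mu l)$ and the other hypotheses of Theorem~\ref{thm:main} hold, then $r$ and $u$ are still bounded. The convergence claims hold along every complete solution with bounded state.
\end{proposition}
\begin{proof}
See the Appendix.
\end{proof}

In the setting of \cite{Terpin}, with compactness imposed on $\tilde\Phi$, the constants $\gamma,\mu,l$ therefore guarantee convergence if and only if $\epsilon\le\gamma/(\mu l)$.

\subsection{The swarm and its final configuration}\label{sec:swarm}
For the unicycles, no function of $(r,u)$ alone satisfies Assumption~\ref{as:plant}: if $\phi_i=\pi/2$ for every $i$, then $\dot r=0$ although $r\ne u$. This is why we let $W$ depend on the headings.

\begin{corollary}[Optimality]\label{cor:swarm}
Suppose that
\[
\epsilon<\frac{\min_ik_i}{6(\gamma_1\lambda_N+\gamma_2)}.
\]
Then no solution of \eqref{eq:unicycle}, \eqref{eq:controller} escapes in finite time, and along every complete solution $r$ converges to the unique minimiser $\tilde r$ of \eqref{eq:cost}.
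\end{corollary}

\begin{proof}
Take $W=\sum_iW_i$, where
\[
W_i=\xi_i^2(2-\cos\phi_i)=2\norm{z_i}^2-\norm{z_i}\,n_i^Tz_i .
\]
This function is continuously differentiable, and all its partial derivatives vanish where $z_i=0$. It satisfies $\xi_i^2\le W_i\le3\xi_i^2$ and $\norm{\nabla_{u_i}W_i}\le(4+1+1)\xi_i$. For frozen $u$ and $\xi_i>0$, \eqref{eq:unicycle} gives $\dot\xi_i=-k_i\xi_i\cos^2\phi_i$ and
\[
\dot\phi_i=k_i\cos\phi_i\sin\phi_i-\dot\theta_i=-k_i\sin\phi_i .
\]
Consequently,
\[
\dot W_i=-k_i\xi_i^2\bigl[2(2-\cos\phi_i)\cos^2\phi_i+\sin^2\phi_i\bigr]
\le-k_i\xi_i^2 ,
\]
and Assumption~\ref{as:plant} holds with $\gamma=\min_ik_i$ and $\mu=6$.

The Hessian of \eqref{eq:cost} is constant, with eigenvalues between $\gamma_2>0$ and $l=\gamma_1\lambda_N+\gamma_2$. Since $h(u)=u$, the remaining hypotheses follow, and $\tilde r$ is the only critical point. The discontinuity of $\dot\theta_i$ at $\xi_i=0$ is harmless: $a$ and $b$ are continuous, $W$ is locally absolutely continuous along solutions, and \eqref{eq:diff} holds almost everywhere. The proof of Theorem~\ref{thm:main} thus applies unchanged. Finally, $r$, $u$ and $\dot\theta$ are bounded, which rules out finite escape.
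\end{proof}

The description of $\tilde r$ in \cite[Lemma III.2 and Theorem III.2]{Terpin} is obtained there by diagonalising the Laplacian. It also follows from comparing two values of the cost.

\begin{theorem}[Final configuration]
If $\delta\ne0$, then
\[
\norm{\tilde r-\vec\tau}<\norm\delta,\qquad
\norm{\boldsymbol B^T\tilde r-d}<\sqrt{\gamma_2/\gamma_1}\,\norm\delta .
\]
In particular, for a given formation, $\boldsymbol B^T\tilde r\to d$ as $\gamma_1\lambda_2/\gamma_2\to\infty$. If $\delta=0$, then $\tilde r=r^*$.
\end{theorem}

\begin{proof}
We have $\nabla\Phi(r^*)=\gamma_2\delta$, so $r^*$ is the minimiser exactly when $\delta=0$. Otherwise $\Phi(\tilde r)<\Phi(r^*)$, which reads
\[
\gamma_1\norm{\boldsymbol B^T\tilde r-d}^2
+\gamma_2\norm{\tilde r-\vec\tau}^2<\gamma_2\norm\delta^2 .\qedhere
\]
\end{proof}

\section{Examples}\label{sec:examples}
In both examples $x=r$, the plant is exponentially stable, $h$ is $1$-Lipschitz and $\Phi$ has compact sublevel sets. Both satisfy the assumptions of \cite{Terpin} in their original form.

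\subsection{The gain threshold cannot be raised}\label{sec:ex1}
Fix any $\gamma,\mu,l>0$ and any $\epsilon>\gamma/(\mu l)$, and define $\sigma>0$ by $\epsilon\mu l/\gamma=1+\sigma^{-2}$. Identify $\R^2$ with $\mathbb C$ and take
\begin{gather*}
\dot r=-\frac\gamma\mu(1-\iu\sigma)(r-u),\\
\Phi(r)=\frac l2|r|^2,\qquad W=\frac\mu2|r-u|^2 .
\end{gather*}
Then $h(u)=u$, the assumptions hold with the given constants, and the controller is $\dot u=-\epsilon lr$. Since $(1-\iu\sigma)(1-\iu/\sigma)=-\iu\sigma(1+\sigma^{-2})$, the loop has the periodic solution
\[
r(t)=e^{\iu\epsilon l\sigma t},\qquad u(t)=(\iu/\sigma)\,r(t).
\]
Its output stays at distance $1$ from the only critical point of $\Phi$. For instance, the values $\mu=l=1$, $\gamma=1/8$ and $\epsilon=1/4$ satisfy $\epsilon<\sqrt{\gamma/(\mu l)}$ and give $r(t)=e^{\iu t/4}$.

\subsection{Compact sublevel sets of $\Phi$ do not suffice}\label{sec:ex2}
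In each coordinate, take $\dot r=\tanh u-r$, with
\[
\Phi(r)=\tfrac12(r-2)^2,\qquad W=\tfrac12(r-\tanh u)^2,
\]
and sum $\Phi$ and $W$ over the coordinates. Here $h=\tanh$ and $0<h'\le1$, so the assumptions hold with $\gamma=\mu=l=1$. An output that starts in $[-1,1]$ stays there under any input. Hence no gain brings it to the only critical point, $r=2$.

\section{Conclusions And Future Work}
The convergence theorem of \cite{Terpin} reduces to a bound on one scalar quantity, the integral of the input speed times the tracking error. The bound follows from the product of two inequalities, and it gives the best possible gain threshold without reference to the unmeasured state.

Two questions remain. The threshold is sharp over the class of all admissible plants, but we make no such claim for the constant in Corollary~\ref{cor:swarm}, and we have not determined the largest admissible gain for the unicycles. It would also be useful to know whether an equally short argument covers controllers with output constraints.

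\appendix[Proof of Proposition~\ref{prop:border}]
At the borderline gain the product argument gives no bound on $S$. For this one value we use the weighted sum of \cite{Hauswirth,Terpin} and examine the case of equality.

Keep the notation of the proof of Theorem~\ref{thm:main}, and let $\Psi=V+(l/\mu)W$. Squaring \eqref{eq:grad} gives
\[
(2/\epsilon)\dot V\le l^2b^2-a^2/\epsilon^2-\norm{\nabla\tilde\Phi(u)}^2 .
\]
Combining this with the second inequality in \eqref{eq:diff} and with $\gamma=\epsilon\mu l$, we obtain
\begin{equation}\label{eq:border}
(2/\epsilon)\dot\Psi\le-\norm{\nabla\tilde\Phi(u)}^2-(a/\epsilon-lb)^2 .
\end{equation}
Hence $V$ and $W$ are bounded, and so are $u$ and $r$.

Now consider a complete solution with bounded state. We use the following standard fact \cite[Chapter VII, Section 1]{Hartman}: for a continuous autonomous vector field, through each $\omega$-limit point of a bounded solution there passes a solution that stays in the $\omega$-limit set. It suffices to show that $a=b=0$ along every such limiting solution, since $a=0$ means $\nabla\Phi(r)=0$ by Assumption~\ref{as:rank}.

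The function $\Psi$ is continuous and non-increasing along solutions, so it is constant on the $\omega$-limit set. By \eqref{eq:border}, a limiting solution thus has $\nabla\tilde\Phi(u)=0$ and $a=\epsilon lb$ at all times. Fix a time and put $y=h(u)$. The map $F=\J h(u)^T\nabla\Phi(\cdot)$ is $l$-Lipschitz, with $F(y)=0$ and $\norm{F(r)}=l\norm{r-y}$. For $c\in[0,1]$, the point $y_c=y+c(r-y)$ therefore satisfies
\begin{align*}
\norm{F(y_c)}&\le c\norm{F(r)},\\
\norm{F(r)-F(y_c)}&\le(1-c)\norm{F(r)}.
\end{align*}
These two balls meet only at $cF(r)$. So $F(y_c)=cF(r)$, and Assumption~\ref{as:rank} gives $\nabla\Phi(y_c)=c\nabla\Phi(r)$. Integrating in $c$ shows that $\Phi(y_c)-\Phi(y)$ is proportional to $c^2$, whence
\[
4\Phi\bigl(\tfrac12(r+y)\bigr)=\Phi(r)+3\Phi(y).
\]
This identity holds at all times. We differentiate it in time, using $\nabla\Phi(y)=0$ and $\nabla\Phi(y_{1/2})=\frac12\nabla\Phi(r)$, and find $\nabla\Phi(r)^T(\dot r+\dot y)=\nabla\Phi(r)^T\dot r$. Therefore
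\[
0=\nabla\Phi(r)^T\dot y=\nabla\Phi(r)^T\J h(u)\dot u=-a^2/\epsilon .
\]
Thus $a=0$, and $b=a/(\epsilon l)=0$. \qed

\end{document}
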